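\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lead}{\mathrm{lead}}

\begin{document}
\title{Distributed Online Learning on Arbitrary Time-Varying Networks: Optimal Regrets with a Constant Number of Vectors per Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for distributed online learning usually describe the network by one worst-case number, such as a mixing rate. In this paper, we consider learners that communicate over an \emph{arbitrary} sequence of directed graphs, which they do not know and which need not be connected. We give a randomized algorithm in which, per round, a learner computes one subgradient and broadcasts fewer than six vectors in expectation, plus a header that is independent of the data. For convex and strongly convex losses fixed in advance, we prove that on \emph{every} graph sequence the regret of the worst learner is within an absolute constant of the minimax regret of that sequence. This holds even against competitors that know the graphs in advance and transmit entire loss functions. The algorithm has one scalar parameter to tune. For strongly convex losses, setting it to zero gives the best bound that is uniform over domains, up to a constant.
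\end{abstract}

\section{Introduction}

When data arrive at many sites, it is natural to let each site learn from its own stream and exchange short messages with its neighbors. Yan, Sundaram, Vishwanathan and Qi \cite{Yan} showed that $m$ such learners attain regret $O(m\sqrt T/(1-\beta))$ for convex losses and $O(m\log T/(1-\beta))$ for strongly convex losses, where $\beta$ is the mixing rate of a fixed doubly stochastic matrix. The best published bounds for this problem are those of Wan et al.\ \cite{Wan}: $O(m\rho^{-1/4}\sqrt{T\log m})$ and $O(m\rho^{-1/2}\log m\log T)$, for a symmetric matrix with spectral gap $\rho$. On one family of graphs they are tight up to the factors in $\log m$.

Real networks, however, lose links, split into parts, and contain learners that fall silent for long periods. A mixing rate may then be undefined. A bound in terms of the largest delay treats one silent learner as if the whole network had stopped.

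In this paper, we make no assumption on the sequence of communication graphs and study two questions. The first question is how small the regret can be on a given sequence. We answer it, up to an absolute constant, by an explicit concave program.

The second question is whether this regret is available to learners that do not know the sequence, evaluate one subgradient at their own parameter, and send only a few vectors. The difficulty is that a subgradient is useful to other learners only if they play nearby points. The learners must therefore agree with each other, although any one of them may be cut off at any time. We show that agreement and short messages together cost only a constant factor.

Our main contributions are the following.
\begin{itemize}
\item We present an algorithm with these properties and bound its regret on every sequence of directed graphs (Theorem~\ref{thm:main}).
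\item We prove a matching lower bound for every sequence, horizon and dimension (Theorem~\ref{thm:lower}). The resulting rate is never worse in order than those of \cite{Yan,Wan}. On time-varying graphs it can be smaller by a power of $m$ than bounds based on delays or on the number of missing subgradients.
\end{itemize}

\section{Preliminaries}

\textbf{Notation:} Superscripts index learners and subscripts index rounds. Intervals such as $[s,t]$ consist of integers, and $p(I)=\sum_{t\in I}p_t$. The norm is Euclidean, and $P_\Omega$ is the projection onto $\Omega\subseteq\mathbb R^n$.

\textbf{Distributed Online Learning:} In round $t$, learner $i\in\{1,\dots,m\}$ plays $w_t^i\in\Omega$ and observes its loss $f_t^i$. It then sends a message along its outgoing edges in a directed graph $G_t$, which contains all self-loops. As in \cite{Yan}, the regret of learner $j$ is
\[
\Reg_j=\sum_{t=1}^T\sum_{i=1}^m f_t^i(w_t^j)-\min_{w\in\Omega}\sum_{t=1}^T\sum_{i=1}^m f_t^i(w).
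\]

\textbf{Communication via Time-Varying Graphs:} The \emph{view} $(i,t)$ stands for learner $i$ at the end of round $t\ge0$. If $(i,j)$ is an edge of $G_t$, then $(i,t-1)$ is an \emph{immediate predecessor} of $(j,t)$. We write $\prec$ (``precedes'') for the transitive closure of this relation, and $\preceq$ when equality is allowed.

An \emph{item} $e=(s,i)$ names the loss $f_e=f_s^i$, and we put $s_e=s$. The item is \emph{known} at $(j,t)$ if $(i,s-1)\prec(j,t)$. This means that information about $f_e$ could have arrived, whether or not it was sent. Let $a_e^j$ be the first $t$ for which $e$ is known at $(j,t)$, or $\infty$ if there is none. The \emph{waiting interval} of $e$ at $j$ is $I_e^j=[s_e,\min\{a_e^j,T\}]$.

Let $L$ be the Lipschitz constant of the losses, $\lambda\ge0$ their modulus of strong convexity, and $F$ the diameter of $\Omega$. Summing over all $mT$ items, we define
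\begin{equation}\label{eq:V}
\V_j=\max_{p\ge0,\ p([1,T])\le F^2}\Big\{L\sum_e\sqrt{p(I_e^j)}-\frac{\lambda m}{2}\sum_{t=1}^T t\,p_t\Big\},
\qquad \V=\max_j\V_j .
\end{equation}
For a parameter $\nu\ge0$, let $\Lambda_t=\nu+\lambda mt$. For a family $\mathcal I=(I_e)$ of intervals, let
\[
N(\mathcal I)=\sup\Big\{\sum_e\sqrt{p(I_e)}\ :\ p\ge0,\ \sum_{t=1}^T\Lambda_tp_t\le1\Big\},
\]
and write $N_j=N_j(\nu)$ for the value at $(I_e^j)$. Give the budget constraint in \eqref{eq:V} the multiplier $\nu/2$ and optimize the scale of $p$. The program is concave and strictly feasible, so Lagrange duality gives
\begin{equation}\label{eq:dual}
\V_j=\min_{\nu\ge0}\tfrac12\big(\nu F^2+L^2N_j(\nu)^2\big).
\end{equation}

\section{Distributed Online Learning on Arbitrary Networks}

All learners play delayed copies of one common sequence $z_1,z_2,\dots$. We describe this sequence, how the learners agree on it, and what they send. The learners know $m$, their own names and the round number. They share the following independent random variables: a uniform leader $\lead(r)\in\{1,\dots,m\}$ for each even $r\ge2$ and, for each item $e$, a uniform $U_e\in(0,1)$ and a Poisson process $\Xi_e$ of rate $16$ on $(0,1)$.

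\textbf{The Common Sequence:} For $e=(s,i)$, let $g_e$ be the subgradient of $f_e$ at $w_s^i$. Each item will be given a \emph{processing round} $a_e\ge s_e$ and a probability $\pi_e$. Let $\M_t=\{e:s_e\le t\le a_e\}$. Define prices $q_1,q_2,\dots>0$ and weights $x_e(t)$ by
\begin{equation}\label{eq:price}
x_e(t)=q([s_e,t])^{-1/2}\quad(e\in\M_t),\qquad \sum_{e\in\M_t}x_e(t)=\Lambda_t/32 .
\end{equation}
The sum decreases continuously from $\infty$ to $0$ as $q_t$ grows, so $q_t$ is well defined. Put $x_e(t)=0$ for $t>a_e$, and
\begin{gather*}
\delta_e(t)=x_e(t)-x_e(t+1)\ge0,\qquad A_t=\Lambda_t-\sum_{e\in\M_t}x_e(t+1)\ge\tfrac{31}{32}\Lambda_t,\\
h_t=\sum_{e\in\M_t}\delta_e(t)(z_t-z_{s_e})+\sum_{e:\,a_e=t}g_e .
\end{gather*}
A step along $-h_t$ applies a late subgradient and also pulls the parameter toward its value at the time of that loss. We use a sparse unbiased estimate of $h_t$:
\begin{gather}
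\hat\delta_e(t)=\frac{\Lambda_t}{16}\,\Big|\Big\{\xi\in\Xi_e:\ x_e(t+1)<\Lambda_t\xi\le x_e(t)\Big\}\Big|,\nonumber\\
\hat h_t=\sum_{e\in\M_t}\hat\delta_e(t)(z_t-z_{s_e})+\sum_{e:\,a_e=t}\frac{\mathbf 1[U_e\le\pi_e]}{\pi_e}\,g_e,
\qquad z_{t+1}=P_\Omega\Big(z_t-\frac{\hat h_t}{A_t}\Big).\label{eq:update}
\end{gather}

\textbf{Agreement:} The \emph{level} of a view is the largest $r\ge0$ such that either $r=0$ or at least $3m/4$ learners have a preceding view of level at least $r-1$. Levels do not decrease along $\prec$. Let $v_r^i$ be the first view of learner $i$ with level at least $r$.

For even $r\ge2$, the view $v_r^{\lead(r)}$ is the \emph{proposal of index $r$}, provided its level is at most $r+1$. There is also a \emph{root} proposal, with index $0$ and round $0$, which precedes every view and knows no item. Any proposal that precedes a proposal $P$ has a smaller index than $P$. The one with the largest index is the \emph{parent} of $P$.

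A view \emph{certifies} the proposal $P$ of index $r$ if, for more than $m/4$ learners $k$, we have $P\prec v_{r+1}^k$ and $v_{r+1}^k$ precedes the view. Every view certifies the root.

Along a chain of parents, $a_e$ is the round of the earliest proposal at which $e$ is known. A proposal made in round $b-1$ thus determines the weights and parameters up to $x_e(b)$ and $z_b$. Its \emph{state} consists of $z_b$ and those $z_{s_e}$, $e\in\M_b$, for which $\Xi_e$ has a point in $(0,x_e(b)/\Lambda_b]$. The state of the root is $z_1$.

Each view has an \emph{anchor}, a certified proposal chosen in Algorithm~\ref{alg}. If the anchor of $(i,t-1)$ was made in round $b-1$, we put $b_t^i=b$ and call $W_t^i=[b_t^i,t]$ a \emph{window} of learner $i$.

\textbf{Messages:} The \emph{header} of a message lists the edges in the sender's causal past. Together with the leaders, it determines all levels, proposals, anchors and windows in that past. In particular, whoever knows the item $(r,i)$ knows $W_r^i$.

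For a learner or proposal that knows $e=(s,i)$, let $\ell_e$ be the largest size of a window of $i$ that contains $s$ and is known to it. The proposal that processes $e$ uses
\begin{equation}\label{eq:pi}
\pi_e=\min\Big\{\frac1{m\ell_e},\ \frac{x_e(a_e)}{\Lambda_{a_e}}\Big\}.
\end{equation}
In round $t$, learner $k$ sets $b=b_t^k$ and retains a subgradient $g_e$ exactly when
\begin{equation}\label{eq:test}
U_e\le\frac1{m\ell_e}\qquad\text{and, if } s_e\le b,\qquad U_e\le\frac{x_e(b)}{\Lambda_b}.
\end{equation}

\begin{algorithm}[t]
\caption{Distributed online learning on an arbitrary network}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda$, $\nu$, $z_1\in\Omega$. Every learner holds the root as its anchor.
\FOR{$t=1,2,\dots$ and each learner $i$}
\STATE Play $w_t^i=z_{b_t^i}$ and compute a subgradient $g_{(t,i)}$ of $f_t^i$ at $w_t^i$.
\STATE Broadcast the header, the states held, and the subgradients at hand that pass \eqref{eq:test}. Receive the messages of the in-neighbors, including one's own.
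\STATE Among the proposals whose states were received, make the anchor the one of largest index that $(i,t)$ certifies.
\STATE If $(i,t)$ is a proposal, compute its state from its parent's state by \eqref{eq:update}.
\STATE Hold the states of the anchor and of the (at most) two proposals $P\preceq(i,t)$ of largest index.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds}

We make three assumptions throughout.
1) $\Omega$ is compact and convex, with diameter $F>0$.
2) At every $w\in\Omega$, a deterministic oracle for the loss $f$ returns $g$ with $\|g\|\le L$ and $f(u)\ge f(w)+\ip{g}{u-w}+\frac\lambda2\|u-w\|^2$ for all $u\in\Omega$.
3) The losses and graphs are fixed before the random variables are drawn.

The second assumption implies that the losses are $L$-Lipschitz and that $\lambda F\le2L$. Our main result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
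There is an absolute constant $C$ with the following property. For every sequence of directed graphs and every $\nu\ge0$ with $\Lambda_1>0$, each message of Algorithm~\ref{alg} contains fewer than six vectors of $\mathbb R^n$ in expectation, and for all $T$ and $j$,
\begin{equation}\label{eq:main}
\E\Reg_j\le\frac{\nu F^2}{2}+CL^2\Big(N_j^2+\frac1m\sum_{i=1}^mN_i^2\Big).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $\lambda\ge0$ and $\nu=2V/F^2$ for some $V\ge\V$, then $\max_j\E\Reg_j\le V+4C\V$.
\item[(ii)] If $\lambda>0$ and $\nu=0$, then $\max_j\E\Reg_j\le64C\big(\frac{L}{\lambda F}\big)^2\,\V$.
\end{enumerate}
\end{theorem}

In (i), the only information about the network is a constant-factor estimate of the number $\V$. In (ii), the algorithm needs no information about the network or the horizon. The header can be written with $O(m^2t)$ bits and depends on neither the losses nor $n$. It can be omitted when the graphs are known, as for a fixed known network.

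Sampling serves only to shorten the messages. If all subgradients and past parameters are forwarded and $h_t$ replaces $\hat h_t$, the proof bounds the regret of every loss sequence by a function of the graphs and leaders alone. That variant satisfies \eqref{eq:main} for adaptively chosen losses as well.

\section{Regret and Topology of Communication Graphs}

\subsection{Optimality on Every Sequence}

The next theorem allows the learners to know $T$ and all the graphs, to share randomness, to see their entire loss functions, and to send unlimited messages. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\lambda F\le L/2$. For every graph sequence, horizon $T$, learner $j$ and algorithm, there is a fixed loss sequence satisfying our assumptions for which $\E\Reg_j\ge\V_j/192$.
\end{theorem}

Hence the minimax regret of the worst learner is $\Theta(\V)$ on every sequence, and Algorithm~\ref{alg} attains it by Theorem~\ref{thm:main}(i). The condition $\lambda F\le L/2$ is void for $\lambda=0$, and always holds once $L$ is enlarged by a factor of four.

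For $\lambda>0$ and $\nu=0$, the bound \eqref{eq:main} does not involve $\Omega$. Taking $F=L/(2\lambda)$ in Theorems~\ref{thm:main}(ii) and~\ref{thm:lower} shows that no worst-learner bound valid for all domains is better by more than a constant.

To evaluate the bounds, suppose that numbers $x_e>0$ satisfy $\sum_{e:\,t\in I_e^j}x_e\le\Lambda_t$ for all $t$. Then Cauchy--Schwarz gives $N_j^2\le\sum_e1/x_e$. Whenever this yields $N_j^2\le\Gamma\sum_t1/\Lambda_t$ for all $j$, the regret in \eqref{eq:main} is
\begin{equation}\label{eq:gamma}
O\big(FL\sqrt{\Gamma T}\big)\qquad\text{or}\qquad O\Big(\frac{L^2\Gamma}{\lambda m}(1+\log T)\Big),
\end{equation}
with $\nu=L\sqrt{\Gamma T}/F$ or $\nu=0$, respectively. For example, let $\sigma=\max_{j,t}|\{e:t\in I_e^j\}|$ be the largest number of missing items. The choice $x_e=\Lambda_{s_e}/\sigma$ gives $\Gamma=m\sigma$.

\subsection{Fixed Graphs}

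On a fixed directed graph of diameter $d\ge1$ we have $\sigma\le md$. The mixing condition of \cite{Yan}, $\sum_j|A^k_{ji}-1/m|\le2\beta^k$, implies that at most $m\beta^k$ learners need more than $k$ hops to reach $i$. Thus also $\sigma\le m/(1-\beta)$, and \eqref{eq:gamma} is at most of the order of the bounds in \cite{Yan}.

For a symmetric matrix with spectral gap $\rho$, one has $d=O(\rho^{-1/2}\log m)$ \cite{CFM}. So \eqref{eq:gamma} is also at most of the order of the bounds in \cite{Wan}. On a cycle it removes their factors in $\log m$. On two equal cliques joined by an edge, $d=3$ while $\rho=O(1/m)$, and the gain is polynomial.

\subsection{Time-Varying Graphs}

Divide time into periods of $B$ rounds. Let all edges be present, except that in each period one learner can send to the others only in the last round. The silent learner may change arbitrarily between periods.

Take $x_e=\Lambda_{s_e}/(2B)$ for the items of the silent learner and $x_e=\Lambda_{s_e}/(2m)$ for the others. This gives $\Gamma=2(m^2+B)$. For $B=m^2$, the regret is therefore $O(m\sqrt T)$ or $O(m\log T)$, as on the complete graph. By contrast, a bound through the number of missing items corresponds to $\Gamma\asymp m^3$, and a bound through the largest delay to $\Gamma\asymp m^4$.

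\section{Related Works}

The line of work started by Yan et al.\ \cite{Yan} was extended to time-varying graphs by Mateos-N\'u\~nez and Cort\'es \cite{MC} and Akbari et al.\ \cite{AGL}, under uniform connectivity assumptions. For fixed graphs, Wan et al.\ \cite{Wan} introduced accelerated gossip. Later work added local feedback delays \cite{QZA} and compression \cite{Yang}. The lower bounds in \cite{Wan,QZA} concern specially chosen graphs. Hsieh et al.\ \cite{Hsieh} are closest to our communication model. They allow arbitrary exchange of subgradients and express their bounds through the largest delay or the number of missing subgradients. We know of no published algorithm that is optimal on each graph sequence.

For one learner with delayed feedback, see \cite{WO,JGS,QK,QEZ}. Our weights can be read as a fractional version of the pools of learners in \cite{WO,JGS}, with mass accounted for as in push-sum \cite{KDG}. Averaging with stale iterates also appears in asynchronous optimization \cite{Mish}, and the prices follow the online primal-dual method \cite{BN}. The estimate $\hat h_t$ is standard importance sampling. Ryabchenko et al.\ \cite{RAR} study a single learner that can track only a few delayed rounds. The proof of Theorem~\ref{thm:lower} builds on the classical use of random signs in regret lower bounds.

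The agreement mechanism is adapted from distributed computing. The levels are threshold logical clocks \cite{Ford}. The random leaders, the certification rule and the counting argument in Lemma~\ref{lem:agree} follow DAG-Rider \cite{DAG}. What we add is the proof that the time spent on agreement, the errors caused by stale parameters and the sampling variance can all be charged to the lower bound for the same graph sequence.

\section{Discussion}

Unlike the bounds of \cite{Yan,Wan}, our guarantees hold in expectation and use shared randomness. The constant is large: the proof gives $C\le10^9$, and we have neither optimized it nor run simulations. The algorithm transmits sampled subgradients, so we do not claim the privacy properties studied in \cite{Yan}. We leave open whether the header can be made short, and whether $\nu$ can be chosen online for convex losses at constant cost.

\appendix
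\section{Proofs of the Regret Bounds}\label{app:upper}

Fix $T$ and replace all graphs after round $T$ by complete graphs. This does not affect the first $T$ rounds, and it ensures that every $v_r^i$ exists. Levels depend only on the graphs. Proposals, anchors, windows, weights and the $\pi_e$ depend only on the graphs and the leaders.

\subsection{Lemmas}

The first two lemmas show that the algorithm is consistent and can be carried out.

\begin{lemma}\label{lem:agree}
(a) A certified proposal is an ancestor of every proposal of larger index. The index and the round of the anchor do not decrease along $\prec$.

(b) For each even $r\ge2$, the graphs determine a set of at least $m/2$ \emph{good} learners with the following property. If $\lead(r)$ is good, then the proposal of index $r$ exists, and every view of level at least $r+3$ certifies it and has an anchor of index at least $r$.
\end{lemma}

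\begin{proof}
A view of level at least $r+2$ is preceded by $v_{r+1}^k$ for at least $3m/4$ learners $k$. Hence, for any $r$:
\begin{quote}
$(*)$ a view that precedes $v_{r+1}^k$ for more than $m/4$ learners $k$ precedes every view of level at least $r+2$.
\end{quote}

(a) By $(*)$, a certified proposal $P$ precedes every proposal $P'$ of larger index. The parent of $P'$ is then $P$ or has a larger index than $P$. Induction on the index shows that $P$ is an ancestor of $P'$. A view receives and certifies the anchors of its immediate predecessors, which gives the second claim.

(b) Let $\mathcal K$ be the set of $k$ such that $v_{r+1}^k\prec v_{r+2}^j$ for more than $m/4$ learners $j$. Counting pairs gives $\frac34m^2\le|\mathcal K|m+(m-|\mathcal K|)\frac m4$, so $|\mathcal K|\ge2m/3$. By $(*)$, each $v_{r+1}^k$ with $k\in\mathcal K$ precedes every view of level at least $r+3$.

Call $i$ good if $v_r^i\prec v_{r+1}^k$ for more than $m/4$ learners $k\in\mathcal K$. If fewer than $m/2$ learners were good, counting pairs would give $\frac34m|\mathcal K|\le\frac m2|\mathcal K|+\frac{m^2}8$, contradicting $|\mathcal K|\ge2m/3$.

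Let $\lead(r)$ be good and put $P=v_r^{\lead(r)}$. No view precedes itself, so by $(*)$ the level of $P$ is at most $r+1$, and $P$ is a proposal. Every view of level at least $r+3$ certifies $P$ through $\mathcal K$.

For the anchor of such a view, use induction on its round. If an immediate predecessor has level at least $r+3$, apply (a). Otherwise take an immediate predecessor $v$ with $P\preceq v$. Its level is at most $r+2$, so the only index above $r$ that it can know is $r+2$. Thus $v$ holds the state of $P$, and $P$ is a candidate in line 5.
\end{proof}

\begin{lemma}\label{lem:msg}
Every learner has the vectors that Algorithm~\ref{alg} requires. Each message contains fewer than six vectors in expectation.
\end{lemma}

\begin{proof}
We argue by induction on the round. Each of the two proposals of largest index preceding a view is held by one of its immediate predecessors. This covers line 7 and the parent's state in line 6.

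Consider a proposal $P$ whose parent was made in round $b-1$. The ratio $x_e(t)/\Lambda_t$ does not increase with $t$. So each $z_{s_e}$ with $s_e<b$ that is needed in \eqref{eq:update}, or in the state of $P$, belongs to the parent's state.

Next suppose that $P$ processes $e=(s,i)$ and $U_e\le\pi_e$. Follow a path of immediate predecessors from $(i,s-1)$ to $P$. The anchor of each sender on this path is a proper ancestor of $P$ by Lemma~\ref{lem:agree}(a), so it has not processed $e$. The sender also knows no window that $P$ does not know. Both thresholds in \eqref{eq:test} are therefore at least $\pi_e$, and $g_e$ reaches $P$.

For the count, condition on the leaders. A state has at most $1+16/32$ vectors in expectation, and at most three states are sent. Consider a sender $k$ in round $t$, with $b=b_t^k$. By \eqref{eq:price}, the items with $s_e\le b$ contribute at most $1/32$ subgradients in expectation.

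For the remaining items, fix $i$ and let $(r,i)$ be the latest item of $i$ that the sender knows. Then $b_r^i\le b$ by Lemma~\ref{lem:agree}(a). So $W_r^i$ contains every $s$ with $b<s\le r$, and these items $(s,i)$ contribute at most $|W_r^i|/(m|W_r^i|)=1/m$. The total is at most $9/2+1/32+1<6$.
\end{proof}

By Lemma~\ref{lem:agree}(a), the certified proposals and their ancestors form one chain. From now on $a_e$, $\pi_e$, $\ell_e$ and $z_t$ refer to this chain. For the analysis, we replace $a_e$ by $\min\{a_e,T\}$ and use $\hat h_T=h_T$. This leaves $z_1,\dots,z_T$ unchanged.

In the next two lemmas the leaders are fixed, and $\E$ is over the $U_e$ and $\Xi_e$. Fix $u\in\Omega$, put $\phi(z)=\frac12\|z-u\|^2$, and define
\begin{gather*}
d_t=\sum_{e\in\M_t}\delta_e(t)\|z_t-z_{s_e}\|^2,\qquad c_t=\sum_{e:\,a_e=t}\frac1{x_e(t)},\\
D=\sum_{t=1}^T\E d_t,\qquad S=\sum_{t=1}^Tc_t,\qquad Y=\sum_{e:\,a_e<T}\frac{m\ell_e}{\Lambda_{a_e}}.
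\end{gather*}
Let $N_*$ be the value of $N$ at the intervals $[s_e,a_e]$.

\begin{lemma}\label{lem:core}
We have $S\le64N_*^2$ and
\[
\E\sum_e\big(\ip{g_e}{z_{s_e}-u}-\lambda\phi(z_{s_e})\big)\le\frac{\nu F^2}2+3L^2S+L^2Y-\frac D8 .
\]
\end{lemma}

\begin{proof}
Note that $S=\sum_e\sqrt{q([s_e,a_e])}$. By \eqref{eq:price},
\[
\sum_{t=1}^T\Lambda_tq_t=32\sum_e\sum_{t=s_e}^{a_e}\frac{q_t}{\sqrt{q([s_e,t])}}\le64S .
\]
The definition of $N_*$ now gives $S\le N_*\sqrt{64S}$, which is the first claim.

Let $\E_t$ condition on the sampling variables used in the steps before $t$. These determine $z_1,\dots,z_t$ and every $g_e$ with $s_e\le t$. Step $t$ uses new variables $U_e$ and new, disjoint intervals of the Poisson processes. Hence $\E_t\hat h_t=h_t$, and $\hat\delta_e(t)$ has variance $\Lambda_t\delta_e(t)/16$. Cauchy--Schwarz and \eqref{eq:price} give $\|h_t\|^2\le\Lambda_t(d_t+L^2c_t)/16$. Since $1/\pi_e\le m\ell_e+\Lambda_t/x_e(t)$ when $a_e=t$, and $2A_t\ge\Lambda_t$, adding the variances yields
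\begin{equation}\label{eq:var}
\frac{\E_t\|\hat h_t\|^2}{2A_t}\le\frac{d_t}8+2L^2c_t+L^2Y_t ,
\end{equation}
where $Y_t$ is the part of $Y$ with $a_e=t$.

We have $\ip{z_t-z_s}{z_t-u}=\phi(z_t)-\phi(z_s)+\frac12\|z_t-z_s\|^2$. If $a_e=t$, then $\delta_e(t)=x_e(t)$ and $\ip{g_e}{z_{s_e}-z_t}\le L^2/x_e(t)+\frac14x_e(t)\|z_t-z_{s_e}\|^2$. Therefore
\begin{equation}\label{eq:inner}
\ip{h_t}{z_t-u}\ge\sum_{e\in\M_t}\delta_e(t)\big(\phi(z_t)-\phi(z_{s_e})\big)+\sum_{e:\,a_e=t}\ip{g_e}{z_{s_e}-u}+\frac{d_t}4-L^2c_t .
\end{equation}

With $\Lambda_0=\nu$ and $\M_{T+1}=\emptyset$, define
\[
\Psi_t=\Lambda_{t-1}\phi(z_t)+\sum_{e\in\M_t}x_e(t)\big(\phi(z_{s_e})-\phi(z_t)\big).
\]
Items with $s_e=t$ contribute nothing to $\Psi_t$, so
\begin{align*}
\Psi_{t+1}&=A_t\phi(z_{t+1})+\sum_{e\in\M_t}x_e(t+1)\phi(z_{s_e}),\\
\Psi_t+\lambda m\phi(z_t)&=\Big(A_t-\sum_{e\in\M_t}\delta_e(t)\Big)\phi(z_t)+\sum_{e\in\M_t}x_e(t)\phi(z_{s_e}).
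\end{align*}
Projection is nonexpansive, so $A_t\phi(z_{t+1})\le A_t\phi(z_t)-\ip{\hat h_t}{z_t-u}+\|\hat h_t\|^2/(2A_t)$. Combining this with \eqref{eq:var} and \eqref{eq:inner} gives
\[
\E_t\Psi_{t+1}\le\Psi_t+\lambda m\phi(z_t)-\sum_{e:\,a_e=t}\ip{g_e}{z_{s_e}-u}-\frac{d_t}8+3L^2c_t+L^2Y_t .
\]
Sum over $t$, and use $\Psi_1\le\nu F^2/2$ and $\Psi_{T+1}\ge0$.
\end{proof}

The negative term $-D/8$ will pay for the use of stale parameters. For an interval $H$, write $\Lambda_H=\Lambda_{\max H}$ and $Z_H=\sum_{t\in H}(\E d_t+L^2c_t)$.

\begin{lemma}\label{lem:move}
If $t,t'$ lie in an interval $H\subseteq[1,T]$, then
\[
\E\|z_t-z_{t'}\|\le\frac{4mL|H|}{\Lambda_H}+\sqrt{\frac{Z_H}{\Lambda_H}} .
\]
\end{lemma}

\begin{proof}
Let $H=[t_0,t_1]$. If $\Lambda_H>2\Lambda_{t_0}$, then $\lambda m|H|>\Lambda_H/2$. In that case $F\le2L/\lambda\le4mL|H|/\Lambda_H$, and the claim holds.

Otherwise put $\eta_r=\E\|z_{r+1}-z_r\|$. The triangle inequality in \eqref{eq:update} gives
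\[
A_r\eta_r\le\sum_{e\in\M_r}\delta_e(r)\,\E\|z_r-z_{s_e}\|+L\,|\{e:a_e=r\}| .
\]
We sum over $t_0\le r<t_1$ and split the items into two groups.

For the items with $s_e\le t_0$, the weights $\delta_e(r)$ sum to at most $\Lambda_{t_0}/32$. By Cauchy--Schwarz, these items contribute at most
\[
\sqrt{\Lambda_{t_0}/32}\,\Big(\sqrt{\textstyle\sum_{r\in H}\E d_r}+L\sqrt{\textstyle\sum_{r\in H}c_r}\Big)\le\tfrac14\sqrt{\Lambda_{t_0}Z_H}.
\]

For the items with $s_e>t_0$, use $\E\|z_r-z_{s_e}\|\le\sum_{s_e\le r'<r}\eta_{r'}$. The coefficient of $\eta_{r'}$ is then at most $\sum_{e\in\M_{r'}}x_e(r')=\Lambda_{r'}/32$. So these items contribute at most $mL|H|+\sum_r\Lambda_r\eta_r/32$.

Since $A_r-\Lambda_r/32\ge\Lambda_{t_0}/2$, we obtain $\sum_r\eta_r\le2mL|H|/\Lambda_{t_0}+\frac12\sqrt{Z_H/\Lambda_{t_0}}$. The claim follows from $\Lambda_{t_0}\ge\Lambda_H/2$.
\end{proof}

The last lemma compares the time spent on agreement with the waiting intervals. For a partition $\mathcal P$ of $[1,T]$ into intervals, called blocks, let
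\[
\|\mathcal P\|^2=\sum_{J\in\mathcal P}\frac{(m|J|)^2}{\Lambda_J}.
\]
Put $\bar N=\frac1m\sum_iN_i$. Because $\Lambda_t=\nu+\lambda mt$, every interval $J\subseteq[1,T]$ satisfies
\begin{equation}\label{eq:ratio}
\frac{t-\min J+1}{\Lambda_t}\le\frac{|J|}{\Lambda_J}\qquad(t\in J).
\end{equation}

\begin{lemma}\label{lem:time}
For each $j$ there is a partition $\mathcal Q_j=(J_1,J_2,\dots)$, depending on the leaders, such that $W_t^j\subseteq J_{k-1}\cup J_k$ for all $t\in J_k$, where $J_0=\emptyset$. In expectation over the leaders,
\[
\E\|\mathcal Q_j\|^2\le4\cdot10^5\,\bar N^2+16N_j^2,\qquad \E N_*^2\le2\cdot10^6\,\bar N^2 .
\]
\end{lemma}

\begin{proof}
We construct partitions of all positive rounds and then restrict them to $[1,T]$. We say that $i$ \emph{reaches} $j$ during $[t+1,t']$ if $(i,t)\prec(j,t')$.

\textbf{Step 1: deterministic partitions.} Suppose that $\mathcal S_1,\mathcal S_2,\dots$ are disjoint sets of items and $t_k\in I_e$ for all $e\in\mathcal S_k$. Placing a price proportional to $|\mathcal S_k|^2/\Lambda_{t_k}^2$ on $t_k$ shows that
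\begin{equation}\label{eq:pack}
\sum_k|\mathcal S_k|^2/\Lambda_{t_k}\le N(\mathcal I)^2 .
\end{equation}
For a block $J$, let $n_{jJ}$ count the learners that do not reach $j$ during $J\setminus\{\max J\}$. Every item $e$ of such a learner with $s_e\in J$ has $\max J\in I_e^j$. Hence every partition satisfies
\begin{equation}\label{eq:pack2}
\sum_J(n_{jJ}|J|)^2/\Lambda_J\le N_j^2 .
\end{equation}

Define $\mathcal P_j$ by ending a block as soon as more than $m/8$ learners have reached $j$ during it. Then $n_{jJ}\ge7m/8$, so $\|\mathcal P_j\|\le2N_j$.

Define a partition $\mathcal E$ into \emph{epochs} by ending a block as soon as at least $7m/8$ learners have each been reached by at least $7m/8$ learners during it. Then $\frac1m\sum_jn_{jJ}\ge m/64$ for every epoch $J$. By \eqref{eq:pack2} and the triangle inequality, $\|\mathcal E\|\le64\bar N$.

\textbf{Step 2: progress of agreement.} Group the epochs into \emph{phases} of eight. Consider a phase that starts after round $t$, and let $r_0$ be the largest level at the end of round $t$. At least $3m/4$ learners then have level at least $r_0-1$. After one epoch, at least $7m/8$ learners do. Two sets of $7m/8$ learners share at least $3m/4$ members, so each further epoch raises by one the level guaranteed to $7m/8$ learners. At the end of the phase, this level is $r_0+6$.

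Let $r$ be the even number in $\{r_0+2,r_0+3\}$, and call the phase \emph{successful} if $\lead(r)$ is good. The values of $r$ are deterministic and differ between phases. So phases succeed independently, each with probability at least $1/2$.

In a successful phase, the proposal of index $r$ is certified within the phase by Lemma~\ref{lem:agree}(b). It is preceded by at least $3m/4$ of the views $v_{r-1}^k$, all of which are later than round $t$. Consequently, by the end of the phase:
\begin{enumerate}
\item[(P1)] every item known to at least $m/2$ learners at the end of round $t$ has been processed;
\item[(P2)] at least $7m/8$ learners have an anchor made after round $t$.
\end{enumerate}

Let $\mathcal P^*$ be the partition that cuts at the ends of successful phases. The block containing a given phase has at most three phases in expectation: one for the failures just before it, and two up to the next success. Applying Cauchy--Schwarz to the epochs in each block gives
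\begin{equation}\label{eq:star}
\E\|\mathcal P^*\|^2\le24\|\mathcal E\|^2\le10^5\bar N^2 .
\end{equation}

\textbf{Step 3: windows.} To form a block of $\mathcal Q_j$ starting after round $t$, take the first block of $\mathcal P^*$ lying entirely after $t$. Then take the first block of $\mathcal P_j$ lying entirely after that one, and cut at its end. During the latter block, one of the learners in (P2) reaches $j$. So the anchor of $j$ at the cut was made after round $t$, which proves the claim about $W_t^j$.

Each block of $\mathcal Q_j$ is covered by at most two blocks of $\mathcal P^*$ and two of $\mathcal P_j$, all of which end inside it. Thus $\|\mathcal Q_j\|^2\le4\|\mathcal P^*\|^2+4\|\mathcal P_j\|^2$, and the first bound follows.

\textbf{Step 4: processing rounds.} Let $\bar a_e$ be the first round at whose end at least $m/2$ learners know $e$, truncated at $T$. Put $\bar I_e=[s_e,\bar a_e]$. This interval lies in $I_e^j$ for at least $m/2$ learners $j$. Hence $\sqrt{p(\bar I_e)}\le\frac2m\sum_j\sqrt{p(I_e^j)}$ for all $p\ge0$, and $N(\bar{\mathcal I})\le2\bar N$.

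Write $\mathcal P^*=(J_1^*,J_2^*,\dots)$. Let $p\ge0$ satisfy $\sum_t\Lambda_tp_t\le1$, and put $\mu_k=\sum_{t\in J_k^*\cup J_{k+1}^*}\Lambda_tp_t$, so that $\sum_k\mu_k\le2$. If $\bar a_e\in J_k^*$, then (P1) gives $[s_e,a_e]\setminus\bar I_e\subseteq J_k^*\cup J_{k+1}^*$. Therefore
\[
\sqrt{p([s_e,a_e])}\le\sqrt{p(\bar I_e)}+\sqrt{\mu_k/\Lambda_{\bar a_e}} .
\]
Let $\mathcal S_k$ be the set of items with $\bar a_e\in J_k^*$ and $s_e<t_k:=\min J_k^*$. Their intervals $\bar I_e$ contain $t_k$. Using \eqref{eq:ratio} for the other items,
\[
\sum_{e:\,\bar a_e\in J_k^*}\Lambda_{\bar a_e}^{-1/2}\le\frac{|\mathcal S_k|}{\sqrt{\Lambda_{t_k}}}+m\sum_{s\in J_k^*}\Lambda_s^{-1/2}\le\frac{|\mathcal S_k|}{\sqrt{\Lambda_{t_k}}}+\frac{2m|J_k^*|}{\sqrt{\Lambda_{J_k^*}}} .
\]
Cauchy--Schwarz and \eqref{eq:pack} now give
\[
N_*\le N(\bar{\mathcal I})+\sqrt2\big(N(\bar{\mathcal I})+2\|\mathcal P^*\|\big)\le6\bar N+3\|\mathcal P^*\| .
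\]
The second bound follows from \eqref{eq:star}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The claim about messages is Lemma~\ref{lem:msg}. For the regret, fix the leaders and let $u$ minimize the total loss. For the partition $\mathcal Q_j$, put $H_k=J_{k-1}\cup J_k$ and
\[
K_j=\sum_k\frac{(m|H_k|)^2}{\Lambda_{H_k}}\le4\|\mathcal Q_j\|^2,\qquad \bar K=\frac1m\sum_iK_i .
\]

First we bound $Y$. For $e=(s,i)$ with $a_e<T$, the number $\ell_e$ is the size of a window $W_r^i\ni s$ with $r\le a_e$. This window lies in some $H_k$ of learner $i$. So $s\in H_k$, and $\ell_e/\Lambda_{a_e}\le|H_k|/\Lambda_{H_k}$ by \eqref{eq:ratio}. Summing over $s$ and $i$ gives $Y\le\bar K$.

Next let $\Delta_j=mL\sum_t\E\|w_t^j-z_t\|$. Every round lies in at most two of the $H_k$. Lemma~\ref{lem:move} and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:lag}
\Delta_j\le4L^2K_j+L\sqrt{2K_j(D+L^2S)}\le24L^2K_j+\frac{D+L^2S}{40}.
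\end{equation}
The function $\lambda\phi$ is $2L$-Lipschitz on $\Omega$. Thus, for $e=(s,i)$,
\begin{align*}
f_e(w_s^j)-f_e(u)&\le L\|w_s^j-w_s^i\|+\ip{g_e}{w_s^i-u}-\lambda\phi(w_s^i)\\
&\le\ip{g_e}{z_s-u}-\lambda\phi(z_s)+L\|w_s^j-z_s\|+4L\|w_s^i-z_s\| .
\end{align*}
Summed over $e$, the last two terms have expectation $\Delta_j+\frac4m\sum_i\Delta_i$. When we apply Lemma~\ref{lem:core} and \eqref{eq:lag}, the terms in $D$ cancel, leaving
\[
\E[\Reg_j\mid\text{leaders}]\le\frac{\nu F^2}2+L^2\big(256N_*^2+24K_j+97\bar K\big).
\]
Lemma~\ref{lem:time} and $\bar N^2\le\frac1m\sum_iN_i^2$ give \eqref{eq:main} with $C=10^9$.

For (i), let $\nu_j$ attain the minimum in \eqref{eq:dual}. Then $\nu_j\le2\V_j/F^2\le\nu$. Since $N_j$ does not increase with $\nu$, we get $L^2N_j(\nu)^2\le2\V_j$. Substitute this into \eqref{eq:main}.

For (ii), let $p\ge0$ satisfy $\sum_t\lambda mt\,p_t\le1$, and put $t_0=\nu_j/(\lambda m)$. Every item has $p(I_e^j)\le1/(\lambda ms_e)$. So the items with $s_e\le t_0$ contribute at most $2\sqrt{\nu_j}/\lambda$ to $\sum_e\sqrt{p(I_e^j)}$. Since $\sum_{t>t_0}(\nu_j+\lambda mt)p_t\le2$, the others contribute at most $\sqrt2N_j(\nu_j)$. With $\kappa=L/(\lambda F)\ge1/2$, we obtain
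\[
L^2N_j(0)^2\le8\kappa^2\nu_jF^2+4L^2N_j(\nu_j)^2\le32\kappa^2\V_j ,
\]
and \eqref{eq:main} gives the claim. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. After a translation, $\Omega$ contains the segment from $-Fy/2$ to $Fy/2$ for some unit vector $y$. Let $p$ attain the maximum in \eqref{eq:V}, let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs, and let $\theta=1/(8\sqrt3)$. With $\operatorname{sign}0=0$, define
\begin{gather*}
X(I)=\frac1F\sum_{t\in I}\epsilon_t\sqrt{p_t},\qquad \chi_e=\operatorname{sign}\sin X(I_e^j),\qquad u_s=\theta F\sin\big(X([1,s-1])\big)\,y,\\
f_e(w)=-\frac L2\chi_e\ip{y}{w}+\frac\lambda2\|w-u_{s_e}\|^2 .
\end{gather*}
Each $u_s$ lies in $\Omega$. The losses are $\lambda$-strongly convex, and their gradients on $\Omega$ have norm at most $L/2+\lambda F\le L$.

\textbf{Step 1: the learner.} Apart from the algorithm's randomness, $w_s^j$ depends only on losses $f_{e'}$ with $a_{e'}^j<s$. These are functions of $\epsilon_1,\dots,\epsilon_{s-1}$. For $e=(s,i)$, the variable $\chi_e$ is an odd function of the remaining signs. Hence $\E[\chi_e\ip{y}{w_s^j}]=0$, and $\E f_e(w_s^j)\ge0$.

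\textbf{Step 2: the comparator.} Take $u=u_{T+1}$. Fix $e$, and put $X=X(I_e^j)$, $X'=X([1,T]\setminus I_e^j)$ and $\alpha=\sqrt{\E X^2}\le1$. Since $\E X^4\le3\alpha^4$, H\"older's inequality gives $\E|X|\ge\alpha/\sqrt3$ and $\E|X|^3\le\sqrt3\alpha^3$. Therefore
\[
\E|\sin X|\ge\E|X|-\tfrac16\E|X|^3\ge\frac{\alpha}{2\sqrt3},\qquad \E\cos X'\ge1-\tfrac12\E X'^2\ge\tfrac12 .
\]
The variable $X'$ is symmetric and independent of $X$, so
\[
\E[\chi_e\ip{y}{u}]=\theta F\;\E|\sin X|\;\E\cos X'\ge2\theta^2\sqrt{p(I_e^j)} .
\]
The sine is $1$-Lipschitz, so $\E\|u-u_s\|^2\le\theta^2p([s,T])$. Summing over all items,
\[
\E\sum_ef_e(u)\le-\theta^2\Big(L\sum_e\sqrt{p(I_e^j)}-\frac{\lambda m}2\sum_tt\,p_t\Big)=-\frac{\V_j}{192}.
\]
By Step 1, the expected regret averaged over the signs is at least $\V_j/192$. Some fixed choice of signs attains this value or more. \qed

\begin{thebibliography}{99}
\bibitem{Yan} F. Yan, S. Sundaram, S. V. N. Vishwanathan and Y. Qi. Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. arXiv:1006.4039, 2010.
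\bibitem{Wan} Y. Wan, T. Wei, B. Xue, M. Song and L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.
\bibitem{CFM} F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem{MC} D. Mateos-N\'u\~nez and J. Cort\'es. Distributed online convex optimization over jointly connected digraphs. \emph{IEEE Trans. Netw. Sci. Eng.}, 2014.
\bibitem{AGL} M. Akbari, B. Gharesifard and T. Linder. Distributed online convex optimization on time-varying directed graphs. \emph{IEEE Trans. Control Netw. Syst.}, 2017.
\bibitem{QZA} H. Qiu, M. Zhang and J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.
\bibitem{Yang} S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
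\bibitem{Hsieh} Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. \emph{JMLR}, 2022.
\bibitem{WO} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{JGS} P. Joulani, A. Gy\"orgy and C. Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem{QK} K. Quanrud and D. Khashabi. Online learning with adversarial delays. \emph{NIPS}, 2015.
\bibitem{QEZ} H. Qiu, E. Esposito and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. \emph{ICML}, 2025.
\bibitem{KDG} D. Kempe, A. Dobra and J. Gehrke. Gossip-based computation of aggregate information. \emph{FOCS}, 2003.
\bibitem{Mish} K. Mishchenko, F. Iutzeler, J. Malick and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. \emph{ICML}, 2018.
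\bibitem{BN} N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. \emph{Found. Trends Theor. Comput. Sci.}, 2009.
\bibitem{RAR} A. Ryabchenko, I. Attias and D. M. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026.
\bibitem{Ford} B. Ford. Threshold logical clocks for asynchronous distributed coordination and consensus. arXiv preprint, 2019.
\bibitem{DAG} I. Keidar, E. Kokoris-Kogias, O. Naor and A. Spiegelman. All you need is DAG. \emph{PODC}, 2021.
\end{thebibliography}
\end{document}
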